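# Noisy Tokens Simulate Noiseless Types with a Squared Log-Log Overhead

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that observes each type only through noisy tokens of quality $q=1-2\eta$ can run any procedure designed for $n$ noiseless types by denoising all of them, at a cost of $O(q^{-2}n\log n)$ tokens. Designs that fix their allocation in advance cannot do better in general. We show that adaptive designs can. Suppose that types are sampled independently, features are countable, states lie in $\{-1,0,+1\}$, token noise is independent with known $q$, and earlier types may be revisited. Then every testing or identification problem solvable from $n$ noiseless types is solvable, with constant error, from $O(q^{-2}n(\log\log n)^2)$ tokens. The same budget estimates any Hilbert-space parameter to within a constant multiple of the noiseless accuracy. No assumption is made on the rule class, on the frequency of exceptions, or on how noise, exceptions, and rules are mixed. The result is information-theoretic. We do not bound running time, the constants are very large, and we do not claim that the remaining overhead is optimal.

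## 1 Introduction

A learner that has seen a few tokens of a type does not yet know the state of that type. It can keep repeating the type until the state is certain, or it can move on and accept some mistakes. Repeating until certainty is always safe, because any analysis can be run on fully denoised data. It also multiplies the budget by the logarithm of the number of types. The allocation question is how much of this repetition inference requires.

Anonymous (2026) answered this question for one problem. They distinguish transient noise, persistent exceptions, and rules from a finite, balanced, nearly equidistant class. They show that it suffices to repeat a single type and observe every other type once. That design relies on all types belonging to the same world. In a mixed population, whether a token needs checking may depend on a rule that can itself be learned only from rare exceptions, and the learner may have too little data to learn any rule at all.

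We ask whether the saving survives for an arbitrary problem. Our main result is that it does. For every testing or identification problem with noiseless sample complexity at most $n$, the adaptive token complexity at known channel quality $q$ satisfies

$$B^\star(\delta)=O\left(\frac{n(\log\log n)^2}{q^2}\log\frac1\delta\right).$$

This covers every sample-based property tester of Boolean functions, whether one-sided, two-sided, tolerant, or distribution-free. It also covers identification of the world and the rule for any countable rule class. To our knowledge, the best published bound of this generality is the factor $\log n$ given by majority voting.

The design first assigns every type a provisional state, which is wrong with inverse polylogarithmic probability. It cannot afford to find all of these mistakes. It removes only the *predictable* ones, meaning sets of mistakes that can be described with little information per element. We prove that predictable mistakes can be removed with $O(\log\log n)$ passes over the sample. We then prove that, once they are gone, the remaining mistakes are harmless for every bounded statistic.

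**Roadmap.**

- Sections 3 and 4 give the model, the simulation theorem, and its consequences.
- Section 5 shows how to remove predictable mistakes.
- Section 6 shows that the other mistakes are harmless.
- The appendix contains complete proofs.

## 2 Related Work

Noisy decision trees study repeated queries to a worst-case input (Feige et al., 1994). The OR of $n$ bits takes $O(n)$ adaptive queries, whereas parity and majority take $\Theta(n\log n)$. The logarithm is necessary for nonadaptive computation of highly sensitive functions (Reischuk and Schmeltz, 1991). Gu et al. (2025, 2026) prove that every Boolean function of total influence $I$ needs $\Omega(I\log I)$ queries, even adaptively. Our result is a general upper bound in this model. It applies when the answer can be read from a random subsample of the input, a property that statistical problems acquire when the sample is enlarged by a constant factor.

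Savings over majority voting are known for particular statistical tasks. Awasthi et al. (2017) interleave boosting with relabeling in realizable PAC learning. Lee and Valiant (2021) estimate the fraction of rare positive types without logarithmic overhead, and show that this requires adaptivity. Dorner and Hardt (2024) show that single labels are asymptotically best for comparing two classifiers. Statistical query algorithms tolerate label noise without repetition (Kearns, 1998), but they form a restricted class of procedures. Several of these methods are computationally efficient, and ours is not. In exchange, it treats the noiseless procedure as arbitrary.

The proofs borrow ideas from three areas. Removing overrepresented sets until the remainder is spread out is familiar from density restoration (Göös et al., 2016) and sunflower bounds (Alweiss et al., 2021). Reusing one dataset through the exponential mechanism (McSherry and Talwar, 2007) follows adaptive data analysis (Dwork et al., 2015), and our accounting for individual elements is close to Gupta et al. (2010) and Kaplan et al. (2021). Comparing channels one coordinate at a time is the usual way to tensorize the less noisy order (Körner and Marton, 1977; Polyanskiy and Wu, 2017), and our penalized version resembles the information form of hypercontractivity (Nair, 2014). What we add is a redrawing step that repairs the effect of reuse, and an interpolation in which the failures of a channel comparison are bounded by the quantity being compared.

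## 3 Problem Formulation

### 3.1 Types, tokens, and populations

Let $\mathcal X$ be a countable feature space. Countability serves only to avoid questions of measurability, and no bound depends on $\mathcal X$. A *population* is any distribution $P$ on $\mathcal X\times\{-1,0,+1\}$. Types $(X_i,Z_i)$ are drawn independently from $P$. Given the types, tokens $Y_{ij}\in\{-1,+1\}$ are independent with

$$E[Y_{ij}\mid X_i,Z_i]=qZ_i,$$

where $q=1-2\eta\in(0,1]$ is known.

State $0$ describes a transient type. The three worlds of Anonymous (2026) are the populations with $Z=0$, with $Z$ a uniform sign independent of $X$, and with $Z=g(X)$. A general population may mix these behaviors in any feature-dependent way.

### 3.2 Designs and budgets

An *adaptive design* samples types, sees their features, and requests tokens one at a time. It may randomize and may return to any earlier type. Every sampled type receives at least one token. The design has budget $B$ if it never requests more than $B$ tokens. A *fixed design* chooses all repetition counts before seeing any token. A *noiseless procedure* sees the pairs $(X_i,Z_i)$ directly.

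### 3.3 Mistakes and records

The analysis concerns a random set $W\subseteq[N]$, which will be the set of types whose provisional state is wrong. Write $W_j$ for the indicator of $j\in W$, and put

$$L=\lceil2\log N\rceil,\qquad \varepsilon=L^{-18},\qquad s=L^{-16}.$$

An *exact query* returns $W_j$. A *noisy query* returns $W_j$ flipped independently with probability $\varepsilon$. They will cost $O(q^{-2}L)$ and $O(q^{-2}\log L)$ tokens respectively. A *record* is a finite random variable $K$ that determines a set $U\subseteq W$ of mistakes already found.

We use three observations of $W$, each independent across coordinates given $W$.

- The *probe* $V^\sigma$ makes a noisy query at $j$ with probability $\sigma$, and otherwise reports $*$.
- The *faint probe* $S$ has $S_j=1$ if $V^s_j=1$, and $S_j=0$ otherwise.
- The *confirmation* $C$ has $C_j=1$ with probability $(1-W_j)/2$, and $C_j=0$ otherwise.

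An observation is *fresh* if, given $W$, it is independent of all other variables under discussion. The confirmation marks about half of the types as certainly correct, so it supplies a noiseless sample. The learner cannot afford it, and it serves only as a benchmark.

## 4 Evidence Allocation for Arbitrary Problems

The first theorem replaces any bounded statistic of noiseless types by a statistic of tokens.

**Theorem 1 (Simulation of noiseless types).** *There is a universal constant $C_0$ with the following property. Let $n\ge3$, let $q\in(0,1]$ be known, and let $f$ be any function of $n$ noiseless types with values in the unit ball of a real Hilbert space. There is an adaptive design with budget*

$$B\le C_0\,\frac{n(\log\log n)^2}{q^2}$$

*whose output $\widehat f$ satisfies, for every population $P$ and every vector $\theta$,*

$$E_P\|\widehat f-\theta\|^2\le2\,E_P\|f-\theta\|^2+\frac{10^{-3}}{\log n}.$$

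The proof samples $N=O(n)$ types and fixes a prior on their states. Theorem 2 below removes the predictable mistakes. Theorem 3 then shows that a faint probe is as useful as a noiseless subsample. A minimax argument removes the prior. The budget is dominated by $O(\log\log n)$ passes, each using $O(q^{-2}\log\log n)$ tokens per type.

**Corollary 1 (Testing, identification, and estimation).** *Let $\mathcal P$ be any family of populations, $n\ge3$, and $\delta\le1/3$. Each statement below holds with budget $O(q^{-2}n(\log\log n)^2\log(1/\delta))$.*

1. *Let $a(P)$ take values in a countable set. If a procedure using $n$ noiseless types outputs $a(P)$ with probability at least $2/3$ for every $P\in\mathcal P$, then an adaptive design does so with probability at least $1-\delta$.*
2. *Let $\theta(P)$ take values in a Hilbert space, and let $\zeta>0$. If a procedure using $n$ noiseless types estimates $\theta(P)$ to within $\zeta$ with probability at least $2/3$ for every $P\in\mathcal P$, then an adaptive design estimates it to within $135\zeta$ with probability at least $1-\delta$.*

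The proof of Theorem 1 works for each fixed assignment of states, so it also has a worst-case form.

**Corollary 2 (Noisy decision trees).** *Consider a promise decision problem on $N$ bits. Suppose that on every promised input the answer can be guessed with probability $0.999$ from $\lfloor N/8\rfloor$ uniformly random distinct positions and their values. Then the problem can be solved with error at most $1/3$ using $O(N(\log\log N)^2)$ adaptive queries with a known constant noise rate below $1/2$.*

The factor $n/q^2$ cannot be improved in general, and adaptivity cannot be dropped. The next statement is known in essence (Reischuk and Schmeltz, 1991; Lee and Valiant, 2021), and we include a short proof.

**Proposition 1 (Detecting rare exceptions).** *Let $n\ge2$ and $q\le1/2$, and let the feature be constant. Consider testing $Z\equiv+1$ against the population with $P(Z=-1)=1/n=1-P(Z=+1)$, with error at most $1/3$. Then $2n$ noiseless types suffice, every adaptive design needs $\Omega(q^{-2}n)$ tokens, and every fixed design needs $\Omega(q^{-2}n\log n)$ tokens.*

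## 5 Removing Predictable Mistakes

We measure the predictable mistakes left by a record through

$$\Delta_{\lambda,\sigma}(K)=\max_F\Big\{\lambda E|F|-I(F;W\mid K,V^\sigma)\Big\}.$$

The maximum is over random sets $F\subseteq W\setminus U$ jointly distributed with $(W,K)$, and $V^\sigma$ is fresh. The empty set shows that $\Delta_{\lambda,\sigma}\ge0$. A positive value means that some set of unfound mistakes costs less than $\lambda$ nats per element to describe, once a sparse probe is available.

**Theorem 2 (Removal in few passes).** *There is a universal constant $c$ such that the following holds for all sufficiently large $N$. Suppose the law of $(W,K_0)$ is known, $K_0$ is finite and observed, and $E|W|\le NL^{-c}$. There is a procedure that produces a record $K$ containing $K_0$ with*

$$\Delta_{800\log L,\;L^{-10}}(K)\le e^{-L}.\tag{1}$$

*It makes $O(\log L)$ passes, each with one noisy query per coordinate. In expectation it also makes at most $2N/L^2$ further noisy queries and at most $N/L^3$ exact queries.*

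One pass yields a *hint*, a subset of $W$ that misses each mistake with probability $\varepsilon$. Given a hint, the learner draws a set that is cheap to describe and lies mostly inside the hint. It checks this set and adds the mistakes in it to the record. One such stage divides the bound on $\Delta$ by $L$. Taking a new hint for each stage would again cost order $\log N$ tokens per type.

The hint must therefore be reused. The obstacle is that mistakes which survive a stage tend to be those the hint missed. We repair this bias by drawing again from every distribution already used and checking the results. Each repair multiplies the number of draws by a power of $L$. When $\Delta\le NL^{-i}$, however, the drawn sets have expected size $O(NL^{1-i})$, so a number of repairs proportional to $i$ is affordable. Each hint thus multiplies the exponent $i$ by a constant larger than one.

## 6 The Remaining Mistakes Are Harmless

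Write $\operatorname{mmse}(h\mid O)=E\|h-E[h\mid O]\|^2$.

**Theorem 3 (A faint probe replaces confirmation).** *For all sufficiently large $N$, let $K$ be a record satisfying (1). Let $h$ be any finitely valued random vector in the unit ball of a Hilbert space, jointly distributed with $(W,K)$. For fresh $S$ and $C$,*

$$\operatorname{mmse}(h\mid K,S)\le\operatorname{mmse}(h\mid K,C)+L^{-2}.$$

Confirming a state that is already very likely to be correct carries little information. If coordinate $j$ has posterior mistake probability at most $\varepsilon$, the faint probe has larger Fisher information about $W_j$ than the confirmation does. We can therefore replace $C$ by $S$ one coordinate at a time, provided that no unfound coordinate becomes suspicious along the way.

The difficulty is that the intermediate observations contain parts of $C$, which the learner never sees. They might expose mistakes that no probe would expose. We show that exposed mistakes are cheap to describe given the intermediate observation, and we then apply the same replacement argument to their description. The losses in that argument are again caused by exposed mistakes, with a small coefficient. The resulting inequality bounds the number of exposed mistakes in terms of $\Delta$.

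## 7 Discussion

The theory separates two kinds of mistakes. Some can be located, at least jointly, from the structure of the sample. They can be confused with true exceptions, so they need repeated tokens. The others behave like ordinary statistical noise, and a constant factor more types compensates for them. A small error rate alone does not make mistakes harmless, as Proposition 1 shows.

The result has clear limits. The design optimizes over distributions on subsets of the sample, and we give no efficient implementation. The constants are far too large for practical use. The noise level must be known, because the proof simulates exactly calibrated channels. Corollary 1 concerns problems with a single correct answer or a Hilbert-space target, and does not cover search problems with many unrelated valid outputs. Finally, we prove no lower bound for adaptive designs beyond $\Omega(n/q^2)$, so we do not determine the optimal overhead.

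## 8 Conclusion

With independently sampled types, known noise, and the ability to revisit, no testing or identification problem requires denoising every type. A budget of $O(q^{-2}(\log\log n)^2)$ tokens per type suffices on average, when repetition is concentrated on the mistakes that the sample makes predictable.

## A Proof Preliminaries

Logarithms are natural, and $L$ exceeds a sufficiently large absolute constant. Note that $N\le e^{L/2}$. For numbers $a,b\in[0,1]$, $\mathrm{KL}(a\|b)$ denotes the divergence between Bernoulli laws. We use the standard bounds

$$\mathrm{KL}(a\|b)\ge\frac{(a-b)^2}{2\max(a,b)},\qquad \mathrm{KL}(a\|b)\ge a\log\frac ab-a,$$

and the variational inequality

$$E_Q\psi-\mu\,\mathrm{KL}(Q\|P)\le\mu\log E_Pe^{\psi/\mu},\qquad\mu>0.\tag{2}$$

Let $\rho(t)=\varepsilon+(1-2\varepsilon)t$. This is the probability that a noisy query answers $1$ when $P(W_j=1)=t$.

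**Lemma 1 (Entropy of a subset).** *For random sets $A\subseteq A'\subseteq[N]$ and $\kappa>0$,*

$$H(A\mid A')\le\kappa E|A|+e^{-\kappa}E|A'|.$$

*In particular, $H(A)\le4L\,E|A|+e^{-3L}$.*

*Proof.* Bound the entropy by the cross entropy with the distribution $e^{-\kappa|A|}(1+e^{-\kappa})^{-|A'|}$ on subsets of $A'$. For the last claim take $A'=[N]$ and $\kappa=4L$. □

**Lemma 2.** *Let $P$ and $\widetilde P$ have the same finite support, and suppose $\ell=\log(\widetilde P/P)\le b$ with $b\ge0$. Then for every $\mu>0$,*

$$E_{\widetilde P}\ell^2\le(2+b)\,\mathrm{KL}(\widetilde P\|P),\qquad \mu\big(E_{\widetilde P}e^{\ell/\mu}-1\big)\le\mathrm{KL}(\widetilde P\|P)+\frac{e^{b/\mu}}{2\mu}E_{\widetilde P}\ell^2.$$

*Proof.* We have $u^2\le(2+u_+)(e^{-u}-1+u)$. For $u\le0$ this follows from Taylor's theorem, and for $u>0$ it is equivalent to $\tanh(u/2)\le u/2$. Since $E_{\widetilde P}e^{-\ell}=1$, the first claim follows. The second follows from $e^u\le1+u+e^{u_+}u^2/2$. □

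The next lemma describes the effect of changing the observation at one coordinate $j$. Let $O$ be a finite random variable that contains $K$. Let $G$ be an *old* observation with law $P_{W_j}$ given $(W,O)$. Let $F$ be a finite random variable with an arbitrary joint law with $(W,O,G)$. Let $G'$ be a fresh *new* observation with law $P'_{W_j}$. Put

$$t=P(W_j=1\mid O),\qquad t'=P(W_j=1\mid F,O).$$

Write $P_t=(1-t)P_0+tP_1$, define $P'_t$ likewise, and let $\ell=\log(P_{t'}/P_t)$.

**Lemma 3 (Switching one coordinate).** *Let $\mu>0$. Replacing $G$ by $G'$ in the cost*

$$I(F;W\mid O,G)+\mu\,I(F;O,G\mid W,K)$$

*increases it by $E\big[\xi-\mathrm{KL}(P'_{t'}\|P'_t)\big]$, where $\xi$ is a function of $(F,O)$ satisfying*

$$\text{(a)}\ \ \xi\le\min\Big\{\max\ell,\ \mu\big(E_{P_{t'}}e^{\ell/\mu}-1\big)\Big\},\qquad \text{(b)}\ \ \xi\le E\Big[\log\frac{P_{W_j}(G)}{P_t(G)}\,\Big|\,F,O\Big].$$

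*Proof.* The chain rule gives

$$I(F;W\mid O,G)=I(F;W\mid O)+I(F;G\mid W,O)-I(F;G\mid O),$$
$$I(F;O,G\mid W,K)=I(F;O\mid W,K)+I(F;G\mid W,O).$$

The same identities hold for $G'$, with $I(F;G'\mid W,O)=0$. The increase is therefore

$$I(F;G\mid O)-(1+\mu)I(F;G\mid W,O)-I(F;G'\mid O).$$

Here $I(F;G'\mid O)=E\,\mathrm{KL}(P'_{t'}\|P'_t)$. Let $\Pi$ be the law of $G$ given $(W,F,O)$, and let $\overline\Pi$ be its law given $(F,O)$. The first two terms together equal $E\xi$ for

$$\xi=\mathrm{KL}(\overline\Pi\|P_t)-(1+\mu)\,E\big[\mathrm{KL}(\Pi\|P_{W_j})\mid F,O\big].$$

By convexity, the conditional expectation is at least $\mathrm{KL}(\overline\Pi\|P_{t'})$. Hence $\xi\le E_{\overline\Pi}\ell-\mu\,\mathrm{KL}(\overline\Pi\|P_{t'})$, and (a) follows from (2) and $\log x\le x-1$.

Convexity also gives $\mathrm{KL}(\overline\Pi\|P_t)\le E[\mathrm{KL}(\Pi\|P_t)\mid F,O]$. Substituting this and replacing $1+\mu$ by $1$ proves (b). □

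**Lemma 4 (A fresh probe replaces a used probe).** *Let $V^\sigma$ be independent of $K$ given $W$, and let $F$ have an arbitrary joint law with $(W,K,V^\sigma)$. Suppose*

$$\sigma\Big(1+\frac{10\,\varepsilon^{-1/\mu}\log L}{\mu}\Big)\le\sigma'\le1.$$

*Then for a fresh $V^{\sigma'}$,*

$$I(F;W\mid K,V^{\sigma'})\le I(F;W\mid K,V^\sigma)+\mu\,I(F;V^\sigma\mid W,K).$$

*Proof.* Switch the coordinates one at a time, with $O$ consisting of $K$ and the observations at the other coordinates. We have $\ell(*)=0$ and $\ell\le\log(1/\varepsilon)$, and $2+\log(1/\varepsilon)\le20\log L$. Apply Lemma 3(a), and then Lemma 2 to the Bernoulli laws $\rho(t')$ and $\rho(t)$. This gives

$$\xi\le\sigma\Big(1+\frac{10\,\varepsilon^{-1/\mu}\log L}{\mu}\Big)\mathrm{KL}(\rho(t')\|\rho(t))\le\sigma'\,\mathrm{KL}(\rho(t')\|\rho(t))=\mathrm{KL}(P'_{t'}\|P'_t).$$

No switch increases the cost. □

## B Proof of Theorem 1

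We use Theorems 2 and 3, which are proved in Appendices C and D.

**Lemma 5 (Exact calibration).** *Let $M$ be a stochastic matrix with rows indexed by $\{-1,0,+1\}$ and all entries at least $\delta\in(0,1/3]$. One can sample exactly from row $Z_i$ of $M$ using $O(q^{-2}\log(1/\delta))$ tokens of type $i$.*

*Proof.* Round the token average to the nearest of $-q,0,q$. By Hoeffding's inequality, the stated number of tokens identifies the state with error at most $\delta/8$. The confusion matrix $M_0$ is known and satisfies $\|M_0-I\|_{\infty\to\infty}\le\delta/4$, so $\|M_0^{-1}-I\|_{\infty\to\infty}\le\delta/2$. Thus $M_0^{-1}M$ has nonnegative entries and row sums one. Pass the rounded estimate through this matrix. □

*Proof of Theorem 1.* Let $N=\max(8n,N_0)$ for a large absolute constant $N_0$. Sample $N$ types and fix their features. For $z\in\{-1,0,+1\}^N$, let $h(z)$ be the average of $f$ over all ordered $n$-tuples of distinct types when their states are given by $z$. Let $v(z)$ be the average of $\|f-h(z)\|^2$ over the same tuples. We will construct a design whose output satisfies

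$$E_z\|\widehat f-h(z)\|^2\le v(z)+23L^{-2}\qquad\text{for every }z.\tag{3}$$

*The design for a known prior.* Suppose first that the state vector $Z$ has a known prior. Let $\beta=L^{-c}$, with $c$ from Theorem 2. Using Lemma 5, give each type a provisional state that equals each wrong value with probability $\beta/2$. Let $K_0$ be the vector of provisional states, and let $W$ be the set where it is wrong. The indicators $W_j$ are independent with mean $\beta$, and they are independent of $Z$.

By Lemma 5, a noisy query costs $O(q^{-2}\log L)$ tokens. An exact query can be answered with error at most $e^{-L}$ using $O(q^{-2}L)$ tokens. Run the procedure of Theorem 2, take a fresh faint probe $S$, and output $E[h(Z)\mid K,S]$. This conditional expectation is computed as if exact queries never err.

Stop and output $0$ if the exact queries would exceed $N/L$, if the noisy queries outside the passes would exceed $N$, or if the transcript becomes impossible for error-free exact queries. The budget is then $O(q^{-2}N\log^2L)$, as required. By Markov's inequality and a union bound, the run differs from the ideal uncapped run with probability at most

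$$L^{-2}+3L^{-2}+Ne^{-L}\le5L^{-2}.$$

*Its Bayes risk.* A confirmation $C$ marks each type independently with probability $(1-\beta)/2$, independently of $Z$. Marked types have correct provisional states. Fewer than $n$ types are marked with probability at most $e^{-N/5}\le L^{-2}$. Otherwise, a uniformly random ordered $n$-tuple of marked types is uniform among all such tuples in $[N]$ and independent of $Z$. Evaluating $f$ on this tuple, and using $0$ when too few types are marked, shows that

$$\operatorname{mmse}(h(Z)\mid K,C)\le Ev(Z)+L^{-2}.$$

Squared errors are at most $4$, so Theorem 3 gives

$$E\|\widehat f-h(Z)\|^2\le Ev(Z)+22L^{-2}.$$

*Removing the prior.* Consider the vectors $\big(E_z\|\widehat f-h(z)\|^2-v(z)\big)_z$ of designs within the budget. They form a convex subset of a finite-dimensional space, because designs may randomize. Suppose this set missed the open orthant in which all coordinates are below $23L^{-2}$. A separating hyperplane would then give a prior under which every design has average excess at least $23L^{-2}$. This contradicts the previous display and proves (3).

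Finally, let the types be drawn from $P$. Each ordered tuple of distinct types has law $P^n$, so

$$E\|f-\theta\|^2=Ev(Z)+E\|h(Z)-\theta\|^2.$$

Together with (3), this gives

$$E\|\widehat f-\theta\|^2\le2E\|\widehat f-h(Z)\|^2+2E\|h(Z)-\theta\|^2\le2E\|f-\theta\|^2+46L^{-2}.$$

For large $N_0$, the last term is at most $10^{-3}/\log n$. □

*Proof of Corollary 1.* A randomized statistic can be replaced by its mean over the internal randomness without increasing squared error.

For part 1, repeat the noiseless procedure a constant number of times and take a majority, so that its error is at most $10^{-3}$. Let $f$ be the standard basis vector of its answer, and let $\theta$ be that of $a(P)$. Theorem 1 gives $E\|\widehat f-\theta\|^2\le0.005$. With probability at least $0.99$ we have $\|\widehat f-\theta\|^2<1/2$, and then $\theta$ is the nearest basis vector. A majority over $O(\log(1/\delta))$ runs completes the proof.

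For part 2, we use the usual amplification in a metric space. Among independent estimates, choose one that is within $2\zeta$ of more than half of them. It is within $3\zeta$ of the target whenever more than half are within $\zeta$. A constant number of runs therefore gives an estimate $\widetilde\theta$ within $3\zeta$ with probability $0.999$.

Let $\Phi$ be the unit-norm feature map of the Gaussian kernel, scaled so that

$$\|\Phi(a)-\Phi(b)\|^2=2-2\exp\big(-\|a-b\|^2/(100\zeta)^2\big).$$

For $f=\Phi(\widetilde\theta)$ we have $E\|f-\Phi(\theta)\|^2\le0.004$, so $E\|\widehat f-\Phi(\theta)\|^2\le0.009$. With probability at least $0.9$, $\|\widehat f-\Phi(\theta)\|\le0.3$. On this event, every $\widehat\theta$ with $\|\Phi(\widehat\theta)-\widehat f\|\le0.3$ is within $45\zeta$ of $\theta$. Output such a point when one exists, and amplify once more with $O(\log(1/\delta))$ runs. □

*Proof of Corollary 2.* The proof of (3) uses only $N\ge8n$ and $N\ge N_0$. Use positions as features and bits as states $\pm1$. Let $f$ be the acceptance probability of the guess. On a promised input, $h(z)$ is within $10^{-3}$ of the answer and $v(z)\le10^{-3}$. Round $\widehat f$ and apply Markov's inequality. □

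*Proof of Proposition 1.* Under the alternative, $2n$ noiseless types contain an exception with probability at least $1-e^{-2}$.

For an adaptive design, the alternative is a mixture over the set of exceptional types, which contains each type with probability $1/n$. Convexity and the chain rule bound the divergence of the null transcript from the alternative by

$$\frac Bn\,q\log\frac{1+q}{1-q}\le\frac{3q^2B}{n}.$$

Pinsker's inequality gives $B=\Omega(n/q^2)$.

For a fixed design, consider a type with $r$ tokens and put $x=6q^2r$. The squared Hellinger distance between its two laws is at most their total variation distance, which is at most $1/n$. It is also at most their $\chi^2$ divergence,

$$n^{-2}\Big[\Big(1+\frac{4q^2}{1-q^2}\Big)^r-1\Big]\le n^{-2}(e^x-1).$$

Use the first bound for $x\ge\log n$. For $x\le\log n$, use the second together with convexity of $e^x$. Both cases give at most $x/(n\log n)$. Squared Hellinger distance is subadditive over types, so $B=\Omega(q^{-2}n\log n)$. □

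## C Proof of Theorem 2

Let $\gamma=1/(3L^2)$. For $l=0,\dots,3L^2$, put

$$\lambda_l=800\log L+l\gamma,\qquad\sigma_l=L^{-10}(1+l\gamma),\qquad\Delta_l=\Delta_{\lambda_l,\sigma_l}.$$

Write $\operatorname{gain}_l(F)$ for the objective in the definition of $\Delta_l(K)$. For a fresh probe,

$$I(F;W\mid K,V^\sigma)=I(F;W\mid K)-I(F;V^\sigma\mid K),$$

which is nonincreasing in $\sigma$. Therefore

$$\operatorname{gain}_{l+1}(F)\ge\operatorname{gain}_l(F)+\gamma E|F|,\tag{4}$$

and $\Delta_l$ is nondecreasing in $l$.

Recording a set $A^+\subseteq W\setminus U$ replaces $K$ by $(K,A^+)$ and $U$ by $U\cup A^+$. If $F$ is admissible for the new record, then $A^+\cup F$ is a disjoint union admissible for $K$. By the chain rule,

$$I(A^+\cup F;W\mid K,V^\sigma)\le I(A^+;W\mid K,V^\sigma)+I(F;W\mid K,A^+,V^\sigma).$$

Maximizing over $F$ gives

$$\Delta_l(K,A^+)\le\Delta_l(K)-\operatorname{gain}_l(A^+).\tag{5}$$

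**Lemma 6 (One stage).** *Suppose $\Delta_{l_0}(K)\le b$, where $3L\le l_0\le3L^2$ and $b\ge e^{-L}$. Suppose the learner holds a set $D\subseteq W$ with*

$$P(j\notin D\mid W,K)\le2\varepsilon\qquad\text{for all }j\in W.\tag{6}$$

*Using $L^7$ fresh probes of rate at most $2L^{-10}$, the learner can draw a set $A$ such that*

$$\Delta_{l_0-3L}(K,A\cap W)\le b/L,\qquad E|A|\le6Lb.$$

*The set is drawn from a distribution $Q(A)\propto\omega(A)e^{\alpha|A\cap D|}$, where $0<\alpha\le804\log L$ and $\omega$ depends only on $K$ and the probes.*

*Proof.* Choose $l\in\{l_0-3L,\dots,l_0-1\}$ with $\Delta_{l+1}(K)-\Delta_l(K)\le b/(3L)$. Let $F$ attain $\Delta_l(K)$. By (4), $E|F|\le Lb$. These choices depend only on the law of $(W,K)$.

Take $m=L^7$ fresh probes $V^{(1)},\dots,V^{(m)}$ of rate $\sigma_l$. Let $w_i$ be the conditional law of $F$ given $(K,V^{(i)})$. Since $\varepsilon>0$, the laws $w_i$ have a common support, which consists of sets disjoint from $U$. Put $\kappa=3\log L$ and

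$$\psi(A)=\lambda_l|A\cap D|-\kappa|A\setminus D|,\qquad Q(A)\propto e^{\psi(A)}\prod_{i=1}^m w_i(A)^{1/m}.$$

This has the stated form with $\alpha=\lambda_l+\kappa$. Draw $A$ from $Q$.

The distribution $Q$ maximizes $E_{Q'}\psi-\frac1m\sum_i\mathrm{KL}(Q'\|w_i)$ over all $Q'$. Compare it with $Q'$ equal to the law of $F$ given $(W,K)$, and take expectations. We have

$$E\,\mathrm{KL}(Q'\|w_i)=I(F;W\mid K,V^{\sigma_l}),\qquad E\,\mathrm{KL}(Q\|w_i)\ge I(A;W\mid K,V^{(i)}).$$

By (6), the expected score under $Q'$ is at least $(\lambda_l-2\varepsilon\alpha)E|F|$. Since $2\varepsilon\alpha Lb\le b/(3L)$,

$$E\psi(A)-\frac1m\sum_iI(A;W\mid K,V^{(i)})\ge\Delta_l(K)-\frac b{3L}.\tag{7}$$

The set $A$ depends on the probes, but only weakly on a typical one. The probes are independent given $(W,K)$, so $\sum_iI(A;V^{(i)}\mid W,K)\le H(A)$. Lemma 4 applies with $\mu=L^3$, because $\sigma_{l+1}/\sigma_l\ge1+\gamma/2$. Averaging it over $i$ and using Lemma 1 gives

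$$I(A;W\mid K,V^{\sigma_{l+1}})\le\frac1m\sum_iI(A;W\mid K,V^{(i)})+4L^{-3}E|A|+e^{-3L}.\tag{8}$$

Let $A^+=A\cap W$ and $A^-=A\setminus W$. Lemma 1 with parameter $\kappa-1$ bounds $H(A^-\mid A)$, and therefore

$$I(A^+;W\mid K,V^{\sigma_{l+1}})\le I(A;W\mid K,V^{\sigma_{l+1}})+(\kappa-1)E|A^-|+3L^{-3}E|A|.\tag{9}$$

Since $D\subseteq W$, we have $\psi(A)\le\lambda_l|A^+|-\kappa|A^-|$. Combining this with (7), (8), and (9),

$$\begin{aligned}\operatorname{gain}_{l+1}(A^+)&\ge\Delta_l(K)-\frac b{3L}-e^{-3L}+\gamma E|A^+|+E|A^-|-7L^{-3}E|A|\\&\ge\Delta_{l+1}(K)-\frac bL+\frac\gamma2E|A|.\end{aligned}$$

By (5),

$$0\le\Delta_{l+1}(K,A^+)\le\frac bL-\frac\gamma2E|A|.$$

Both claims follow, using monotonicity of $\Delta_l$ in $l$. □

We group stages into *epochs*, each of which uses one pass.

1. Make a noisy query at every coordinate, and an exact query wherever the answer is $1$. Let $D_0$ be the set of mistakes found. It contains each element of $W$ independently with probability $1-\varepsilon$.
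2. Check every set drawn during the epoch by exact queries. At any time, the hint $D$ is the union of $D_0$ and all mistakes in the sets drawn so far in the epoch.
3. Before each stage other than the first, perform a *repair*. For every draw made so far in the epoch, including draws made in earlier repairs, make $R=L^{804}$ new independent draws from the same distribution. Each distribution keeps the hint with which it was created.

Only the sets $A\cap W$ from Lemma 6 enter the record. The hint, the probes, and the repair draws do not.

**Lemma 7 (Redrawing repairs the hint).** *Condition (6) holds at the start of every stage.*

*Proof.* This is immediate for the first stage of an epoch. For a later stage, condition on $W$, the history before the epoch, all probes of the epoch, and $D_0\setminus\{j\}$, where $j\in W$. The event $j\in D_0$ still has probability $1-\varepsilon$.

Let $\tau$ be a possible sequence of all draws in the epoch before the latest repair. It determines $K$. If some set in $\tau$ contains $j$, then $j\in D$. Suppose none does. Let $p_t$ be the probability that the distribution of the $t$th draw assigns to sets containing $j$, computed when $j\notin D_0$.

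Adding $j$ to $D_0$ multiplies the weight of each set containing $j$ by $e^{\alpha_t}\le R$. It leaves the weights of the sets in $\tau$ unchanged, so it affects their probabilities only through the normalizing constants. Since $1+Rp\le(1-p)^{-R}$,

$$P(\tau\mid j\in D_0)=P(\tau\mid j\notin D_0)\prod_t\frac1{1+(e^{\alpha_t}-1)p_t}\ge P(\tau\mid j\notin D_0)\prod_t(1-p_t)^R.$$

The last product is the probability that the repair misses $j$. Therefore

$$P(\tau,\ j\notin D)\le\varepsilon\,P(\tau\mid j\in D_0)\le\frac{\varepsilon}{1-\varepsilon}P(\tau).$$

Averaging proves (6). □

*Proof of Theorem 2.* Take $c=1611$ and start with $U=\varnothing$. Then

$$\Delta_{3L^2}(K_0)\le L\,E|W|\le NL^{-1610}.$$

Number the stages $i=1610,1611,\dots$, and run stage $i$ with $b=NL^{-i}$ as long as $b\ge e^{-L}$. There are fewer than $L$ stages, and each lowers the level by $3L$, so Lemmas 6 and 7 apply throughout. At the end $\Delta_0(K)\le e^{-L}$, which is (1).

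An epoch that begins with stage $i$ contains $d=\lfloor i/1610\rfloor$ stages, or fewer if the procedure ends. Since $d\ge i/3220$, there are $O(\log L)$ epochs.

Within this epoch, each distribution is sampled at most $(1+R)^d\le L^{805d}\le L^{i/2}$ times. Every sample has the same expected size as the original draw from that distribution, which is at most $6NL^{1-i}$. Checking the draws therefore takes at most $6NL^{2-i/2}$ exact queries in expectation. Forming $D_0$ takes at most $E|W|+\varepsilon N$ more. Summed over the epochs, this is less than $N/L^3$.

The probes use at most $L\cdot L^7\cdot2L^{-10}N=2N/L^2$ noisy queries in expectation. □

## D Proof of Theorem 3

We prove an interpolation lemma and apply it twice, first to pass from $C$ to $S$ and then to pass from $S$ to a probe.

### D.1 Interpolation

Fix an old and a new kind of observation. For $T\subseteq[N]$, let $O_T$ consist of $K$, old observations on $T$, and new observations outside $T$.

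A *candidate at $T$* is a random set $F\subseteq W\setminus U$ with an arbitrary joint law with $(W,O_T)$. Unlike the sets in the definition of $\Delta$, it may depend on the observation noise. For $T'\subseteq T$, we regard $F$ as a candidate at $T'$ by drawing the additional new observations fresh.

Let $\varphi_T(F)\ge0$ be a cost that is continuous in this joint law and vanishes for $F=\varnothing$. Define

$$\Psi_\lambda(T)=\max_F\{\lambda E|F|-\varphi_T(F)\}\ge0.$$

For $u\in[0,1]$, let $T_u$ retain each element of $T$ independently with probability $1-u$. Every set function $g$ satisfies

$$\frac d{du}E\,g(T_u)=E\sum_{j\in T}\big[g(T_u\setminus j)-g(T_u\cup j)\big].\tag{10}$$

**Lemma 8.** *Suppose that for every $T$ and every candidate $F$ at $T$, one can assign to each $T'\subseteq T$ a candidate $J$ at $T'$ and a number $e_{T'}\ge0$ such that*

$$\begin{aligned}&\text{(i)}&&\sum_{j\in T}\big[\varphi_{T'\setminus j}(F)-\varphi_{T'\cup j}(F)\big]\le36\log L\cdot E|J|,\\&\text{(ii)}&&\varphi_{T'}(J)\le\varphi_{T'}(F)+72\log L\cdot E|J|+e_{T'},\\&\text{(iii)}&&\int_0^1E\,e_{T_u}\,du\le72E|F|+e^{-3L}.\end{aligned}$$

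*Then for every $\lambda\ge200\log L$,*

$$\max_T\Psi_\lambda(T)\le\Psi_{2\lambda}(\varnothing)+e^{-3L}.$$

*Proof.* Let $\Psi^\star=\max_T\Psi_\lambda(T)$ be attained by $T$ and $F$. At each $T'\subseteq T$ we have $\lambda E|J|-\varphi_{T'}(J)\le\Psi^\star$, so (ii) gives

$$128\log L\cdot E|J|\le\Psi^\star+\varphi_{T'}(F)+e_{T'}.$$

Put $y(u)=\Psi^\star+E\varphi_{T_u}(F)$, so that $y(0)=\lambda E|F|$. By (10) and (i),

$$y'(u)\le\tfrac13\big(y(u)+E\,e_{T_u}\big).$$

Since $e^{1/3}<3/2$, Grönwall's inequality and (iii) give

$$\Psi^\star+\varphi_\varnothing(F)=y(1)\le\tfrac32\lambda E|F|+36E|F|+e^{-3L}\le2\lambda E|F|+e^{-3L}.$$

Rearranging proves the claim. □

In both applications $\mu=1/L$. When coordinate $j$ is switched, $O$ denotes $O_{T'}$ with coordinate $j$ omitted. The quantities $t_j$ and $t'_j$ are the posteriors of Lemma 3, and we drop the index when it is clear.

### D.2 From confirmation to the faint probe

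Take $C$ as old and $S$ as new, with cost

$$\varphi^{(1)}_T(F)=I(F;W\mid O_T)+\mu\,I(F;O_T\mid W,K).$$

Define

$$\overline J=\{j\notin U:\max(t_j,t'_j)>\varepsilon\},\qquad J=\overline J\cap W.$$

Then

$$P(j\in J)=E\big[t_j\mathbf 1\{j\notin U,\ t_j>\varepsilon\}\big]+E\big[t'_j\mathbf 1\{t_j\le\varepsilon<t'_j\}\big]\ge\varepsilon P(j\in\overline J).\tag{11}$$

To verify (i), apply Lemma 3 and consider four cases.

- If $j\in U$, then $t=t'=1$ and $\xi\le0$.
- If $j\notin U$ and $t>\varepsilon$, use Lemma 3(b). This event is determined by $O$, and $E[\xi\mid O]$ is at most the mutual information between a Bernoulli$(t)$ bit and its confirmation. That information is at most $t\,\mathrm{KL}(P_1\|P_0)=t\log2$.
- If $t\le\varepsilon<t'$, then $\xi\le\max\ell=\log\frac{1+t'}{1+t}\le t'$.
- If $t,t'\le\varepsilon$, then $|\ell|\le2|t-t'|$ and $\mathrm{KL}(P_{t'}\|P_t)\le2(t-t')^2$. Lemmas 2 and 3(a) give $\xi\le3L(t-t')^2$. The new observation more than compensates, because

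$$\mathrm{KL}\big(s\rho(t')\|s\rho(t)\big)\ge\frac{s^2(1-2\varepsilon)^2(t-t')^2}{4s\varepsilon}\ge\frac{L^2}5(t-t')^2.$$

By (11), switching $j$ increases the cost by at most $P(j\in J)$. This proves (i).

The set $\overline J$ is determined by $(F,O_{T'})$. Lemma 1 with $\kappa=\log(1/\varepsilon)$, together with (11), gives

$$I(J;W\mid O_{T'})\le I(F;W\mid O_{T'})+H(J\mid\overline J)\le I(F;W\mid O_{T'})+(18\log L+1)E|J|.$$

Lemma 1 also gives

$$\mu\,I(J;O_{T'}\mid W,K)\le\mu H(J)\le4E|J|+e^{-3L}/L.\tag{12}$$

Thus (ii) and (iii) hold with $e_{T'}=e^{-3L}$.

### D.3 From the faint probe to a fresh probe

The weight $\mu=1/L$ is too small for Lemma 4 to remove a candidate's dependence on the observation noise. The second interpolation raises this weight. Take $S$ as old and $V=V^{L^{-12}}$ as new, with cost

$$\varphi^{(2)}_T(F)=I(F;W\mid O_T)+\mu\,I(F;O_T\mid W,K)+18\,I(F;V_{[N]\setminus T}\mid W,K,S_T).$$

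For $j\in T$, put

$$\pi_j=P(S_j=1\mid W,F,O),\qquad\pi^\circ_j=P(S_j=1\mid W,F,K,S_{T'\setminus j}).$$

The observations are independent given $(W,K)$, and $V_j$ is fresh. By the chain rule, switching $j$ therefore lowers the third term of the cost by

$$18\,I\big(S_j;V_{[N]\setminus(T'\cup j)}\mid W,F,K,S_{T'\setminus j}\big)=18\,E\,\mathrm{KL}(\pi_j\|\pi_j^\circ).$$

Let $p=s\rho(t)$ and $p'=s\rho(t')$. By data processing, $\mathrm{KL}(p'\|p)\le s\,\mathrm{KL}(\rho(t')\|\rho(t))$. Lemma 3 now shows that the switch increases the cost by at most the expectation of

$$\chi=\xi-18\,E\big[\mathrm{KL}(\pi_j\|\pi^\circ_j)\mid F,O\big]-L^4\,\mathrm{KL}(p'\|p).$$

Define

$$x_j=\min(1,L\pi^\circ_j)\,\mathbf 1\{j\in W\setminus U,\ \pi^\circ_j>8s\},\qquad a_j=E[x_j\mid F,O].$$

We claim that

$$\chi\le36\log L\cdot a_j\,\mathbf 1\{a_j>s\varepsilon\}.\tag{13}$$

Suppose first that $\log(p'/p)\le\mu$. Since also $\ell(0)\le2s\le\mu$, Lemmas 2 and 3(a) give $\xi\le4L\,\mathrm{KL}(p'\|p)$. Hence $\chi\le0$.

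Suppose now that $\log(p'/p)>\mu$. Then $j\notin U$, and Lemma 2 gives $p'\mu^2\le20\log L\cdot\mathrm{KL}(p'\|p)$. For large $L$, this implies

$$L^4\,\mathrm{KL}(p'\|p)\ge300L\,p'.\tag{14}$$

In Lemma 3(b), the logarithm is at most $\log(1/\varepsilon)$ when $S_j=W_j=1$, at most $0$ when $S_j=1$ and $W_j=0$, and at most $2p$ when $S_j=0$. Thus

$$\xi\le\log(1/\varepsilon)\,E[W_j\pi_j\mid F,O]+2p'.$$

Since $\varepsilon^{-1/18}=L$, inequality (2) gives

$$\pi_j\log(1/\varepsilon)-18\,\mathrm{KL}(\pi_j\|\pi^\circ_j)\le18\log(1+L\pi^\circ_j).$$

Moreover, $W_j\log(1+L\pi^\circ_j)\le8LsW_j+2\log L\cdot x_j$. Using $st'\le2p'$ and $s\varepsilon\le p'$, we obtain

$$\begin{aligned}\chi+L^4\,\mathrm{KL}(p'\|p)&\le2p'+144Lst'+36\log L\cdot a_j\\&\le300Lp'+36\log L\cdot a_j\mathbf 1\{a_j>s\varepsilon\}.\end{aligned}$$

Together with (14), this proves (13).

Using independent coins, let $\Gamma$ contain each $j\in T$ with probability $x_j$. Put

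$$\overline J=\{j\in T:a_j>s\varepsilon\},\qquad J=\Gamma\cap\overline J.$$

Then $J\subseteq W\setminus U$, and

$$E|J|=\sum_{j\in T}E\big[a_j\mathbf 1\{a_j>s\varepsilon\}\big]\ge s\varepsilon\,E|\overline J|.$$

Hence (13) gives (i).

For (ii), note that $\overline J$ is determined by $(F,O_{T'})$. Lemma 1 with $\kappa=\log(1/(s\varepsilon))$ gives

$$I(J;W\mid O_{T'})\le I(F;W\mid O_{T'})+(34\log L+1)E|J|.$$

The second term of the cost is bounded as in (12). For the third, $\Gamma$ is generated from $(W,F,K,S_{T'})$ without using $V$. Therefore

$$I(J;V_{[N]\setminus T'}\mid W,K,S_{T'})\le I(F;V_{[N]\setminus T'}\mid W,K,S_{T'})+H(J\mid\Gamma),$$

and Lemma 1 gives $H(J\mid\Gamma)\le2\log L\cdot E|J|+L^{-2}E|\Gamma|$. The coefficients of $E|J|$ sum to $70\log L+5$. Thus (ii) holds with

$$e_{T'}=e^{-3L}/L+18L^{-2}E|\Gamma|.$$

For (iii), if $\pi^\circ_j>8s$ then $\mathrm{KL}(\pi^\circ_j\|s\rho(W_j))\ge\pi_j^\circ(\log8-1)\ge\pi^\circ_j$. Consequently,

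$$E|\Gamma|\le L\sum_{j\in T}I(F;S_j\mid W,K,S_{T'\setminus j}).$$

Set $T'=T_u$, take expectations, and integrate over $u$. By (10), the sum integrates to

$$I(F;S_T\mid W,K)\le H(F)\le4L\,E|F|+e^{-3L}.$$

This proves (iii).

### D.4 Completing the proof

*Proof of Theorem 3.* Let $\lambda=200\log L$, and write $\Psi^{(1)}$ and $\Psi^{(2)}$ for the values associated with the two costs. Lemma 4 with weight $18$ and rates $L^{-12}$ and $L^{-10}$ gives

$$I(F;W\mid K,V^{L^{-10}})\le\varphi^{(2)}_\varnothing(F)$$

for a fresh probe on the left. By (1), $\Psi^{(2)}_{4\lambda}(\varnothing)\le e^{-L}$.

The costs $\varphi^{(1)}_\varnothing$ and $\varphi^{(2)}_{[N]}$ coincide. Two applications of Lemma 8 therefore give

$$\max_T\Psi^{(1)}_\lambda(T)\le\Psi^{(2)}_{2\lambda}([N])+e^{-3L}\le\Psi^{(2)}_{4\lambda}(\varnothing)+2e^{-3L}\le2e^{-L}.$$

Apply the construction of Appendix D.2 with $F=\varnothing$ at any $T$. Condition (ii) gives $128\log L\cdot E|J|\le3e^{-L}$. By (11), every mixture $O_T$ of $C$ and $S$ satisfies

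$$\sum_{j=1}^NP(j\notin U,\ t_j>\varepsilon)\le e^{-L}/\varepsilon.\tag{15}$$

Now replace $C$ by $S$ one coordinate at a time. Let $h_w=E[h\mid O,W_j=w]$. Consider a binary observation that equals $1$ with probability $p_w$ when $W_j=w$, and put $p_t=(1-t)p_0+tp_1$. Given $O$, it lowers the conditional mean squared error by

$$\|h_1-h_0\|^2\,t^2(1-t)^2\,\frac{(p_1-p_0)^2}{p_t(1-p_t)}.$$

For $t\le\varepsilon$, the last factor is at most $2$ for $C_j$ and at least $L^2/3$ for $S_j$, so the switch does not increase the error. For $j\in U$, neither observation is informative. In the remaining case the conditional error increases by at most $1$.

Summing over the $N$ switches and using (15),

$$\operatorname{mmse}(h\mid K,S)-\operatorname{mmse}(h\mid K,C)\le Ne^{-L}L^{18}\le L^{-2}.$$

□
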